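# Privacy Without Mixing: Running the Exponential Mechanism by Round Trips

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a Markov chain implement the exponential mechanism when nobody knows whether the chain mixes? The question arises in private submodular maximization. There the exponential mechanism is far more accurate than private greedy, but it is intractable in the worst case. Fast mixing on the actual dataset does not help by itself, because privacy must hold on all datasets.

We show that privacy can be separated from mixing. Run any finite reversible chain for a geometric number of steps, and release its state only if a second such run returns to the start. Suppose one record changes the chain's stationary weights and edge flows by a factor of at most $e^\sigma$, with $\sigma\le1$. Then the release is $(O(\sigma\log(2/\delta)),\delta)$-differentially private, whatever the number of steps, the number of states, or the mixing time.

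From this we obtain a private version of simulated annealing for any bounded low-sensitivity score on a finite set. It is $(\varepsilon,\delta)$-private on every dataset. If ordinary annealing tracks the Gibbs distributions of the *input* dataset to inverse-polynomial accuracy, it samples approximately from the exponential mechanism at rate $\Omega(\varepsilon)$. The overhead is polynomial, including in $1/\delta$ and the score's range-to-sensitivity ratio. On such inputs, maximization under a cardinality or matroid constraint achieves approximation ratio 1 with additive error linear in the solution size $k$, with no decomposability assumption.

## 1 Introduction

Mitrovic, Bun, Krause and Karbasi (2017) study how to privately maximize a submodular function $f_D$ that depends on a sensitive dataset $D$. For a monotone function of sensitivity $1/n$ and a cardinality constraint $k$, their greedy algorithm achieves
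$$(1-1/e)\,\mathrm{OPT}-O(k^{3/2}\log|V|/n),$$
suppressing the privacy parameters. The exponential mechanism of McSherry & Talwar (2007), applied once to all feasible sets, achieves $\mathrm{OPT}-O(k\log|V|/n)$.

No polynomial-query algorithm matches the second guarantee on all inputs (Nemhauser & Wolsey, 1978). A particular dataset may be much easier. One could repeatedly discard an element and reselect it with the private selection step of greedy. This chain has the exponential mechanism as its stationary distribution, and on the data at hand it might converge quickly. Yet neither standard privacy analysis allows us to use this. Composition charges for every step, while an analysis through the stationary distribution needs convergence on every dataset.

**Problem 1.1.** *Design an efficient algorithm that is differentially private on all datasets, and that samples from the exponential mechanism on those datasets for which Markov chain sampling works.*

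The large margin mechanism (Chaudhuri et al., 2014), which Mitrovic et al. use, makes an analogous promise. It is always private, and it benefits when the data are statistically easy. Problem 1.1 asks for the same benefit when the data are computationally easy.

### 1.1 The sampling paradigm

Markov chain implementations of the exponential mechanism are well understood when mixing is known in the worst case, notably for log-concave targets (Bassily et al., 2014; Ganesh & Talwar, 2020). Otherwise, earlier work relies on empirical convergence checks (Chaudhuri et al., 2013; Shen & Yu, 2013), pays for individual steps (Heikkilä et al., 2019), or uses an exact sampler whose cost depends on the chain's ergodicity (Seeman et al., 2021). Bounds independent of the number of iterations are known for contractive dynamics (Altschuler & Talwar, 2022). Borgs et al. (2018) extend pure private algorithms from a subset of datasets to all datasets, but their extension need not be efficient.

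An unmixed chain can leak much more than its stationary distribution. Let $D\in\{0,1\}$. Give a vertex $x$ of a binary tree the weight $H^{\mathrm{depth}(x)}e^{\theta D\cdot\mathrm{lastbit}(x)}$, and resample within blocks consisting of a vertex and its children. Every weight has log-sensitivity at most $\theta$. As $H\to\infty$, the walk only descends, and it writes independent bits with odds $e^{\theta D}$. After many more than $\theta^{-2}$ levels, its state reveals $D$.

This walk cannot find its way back to the root. Our main observation is that a walk which *can* find its way back leaks little.

### 1.2 Our contributions

| Method | Privacy | Time | Solution quality |
|---|---|---|---|
| Greedy (Mitrovic et al., 2017) | all datasets | polynomial | $(1-\frac1e)\mathrm{OPT}-O(\frac{k^{3/2}\log\lvert V\rvert}{n})$ |
| Exponential mechanism | all datasets | $\lvert V\rvert^{O(k)}$ | $\mathrm{OPT}-O(\frac{k\log\lvert V\rvert}{n})$ |
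| Chain analyzed through mixing | needs mixing on all datasets | polynomial | the same, if it mixes |
| **This work** | **all datasets** | polynomial | **the same, if annealing works on the input** |

Table 1: Maximizing a monotone submodular function with values in $[0,1]$ and sensitivity $1/n$ under a cardinality constraint. Dependence on $\varepsilon,\delta$ is suppressed.

**Round trips are private.** Theorem 3.1 bounds the privacy loss of a finite reversible chain equipped with a return test. Its only assumption is that weights and flows have low sensitivity. The proof is a perturbation inequality for Green's functions.

**Private annealing.** Theorem 4.1 solves Problem 1.1 for simulated annealing with Metropolis or heat-bath moves on a finite set, for scores with a public range bound. It loses a constant factor in the rate of the exponential mechanism, with time polynomial in $1/\delta$. Alternatively, it loses a logarithmic factor, with time polynomial in $\log(1/\delta)$.

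**Submodular maximization.** Section 5 derives the last row of Table 1, also for matroids. For decomposable objectives, error linear in $k$ is known at ratios up to $1-1/e$ (Gupta et al., 2010; Chaturvedi et al., 2021; Ghazi et al., 2024). Our accuracy guarantee has ratio 1 and allows general low-sensitivity objectives. It is conditional on the input, so it does not improve those worst-case bounds.

Several ingredients are borrowed. Simulated tempering, and regeneration at its hottest level, come from Marinari & Parisi (1992) and Geyer & Thompson (1995). Learning a chain's weights in stages appears in Jerrum et al. (2004). Our release test follows propose-test-release (Dwork & Lei, 2009), and geometric stopping was used for private selection by Liu & Talwar (2019). The network formalism is standard (Lyons & Peres, 2016).

## 2 Preliminaries

Datasets $D\sim D'$ are neighbors if they differ in one record. An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if
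$$\Pr[M(D)\in E]\le e^\varepsilon\Pr[M(D')\in E]+\delta$$
for all neighbors and all events $E$. We count arithmetic operations, oracle calls and biased coin flips at unit cost.

**Exponential mechanism.** Let $\Omega$ be a finite set, with a public distribution $\mu$ of full support that we can sample. A score $q_D:\Omega\to[0,R]$ has sensitivity $\lambda$ if $\|q_D-q_{D'}\|_\infty\le\lambda$ for neighbors. Both $R>0$ and $\lambda>0$ are public. Put
$$\rho_{D,\beta}(x)=\mu(x)e^{\beta q_D(x)}.$$
Its normalization $\pi_{D,\beta}$ is the exponential mechanism at *rate* $\beta$. When $\mu$ is uniform, a sample has score at least $\max q_D-\ln(|\Omega|/\alpha)/\beta$ with probability at least $1-\alpha$.

**Definition 2.1.** Markov kernels $K_{D,\beta}$ on $\Omega$ are *admissible moves* if, for $x\ne y$, the flow $\r_{}$ defined by $\rho_{D,\beta}(x)K_{D,\beta}(x,y)$ is symmetric in $x,y$, and changes by a factor of at most $e^{3\beta\lambda}$ between neighboring datasets.

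Metropolis moves with a public $\mu$-reversible proposal are admissible. So are heat-bath moves on public blocks, whose flows are fixed nonnegative combinations of terms $\rho(x)\rho(y)/\rho(\text{block})$.

**Definition 2.2.** A *network* consists of a finite set $W$, a root $o\in W$, masses $m(x)>0$, and symmetric conductances $c(x,y)\ge0$ for $x\ne y$, with $\sum_y c(x,y)\le m(x)$. Its *walk* moves from $x$ to $y$ with probability $c(x,y)/m(x)$, and otherwise stays put. Two networks on the same rooted set are *$\sigma$-close* if corresponding masses and conductances are within a factor $e^\sigma$.

Every finite reversible chain with positive stationary weights is such a walk. Write $\nabla u=u(x)-u(y)$ on an edge $\{x,y\}$. For $t>0$ define
$$\mathcal E(u,v)=\sum_{\{x,y\}}c\,\nabla u\nabla v,\qquad B(u,v)=\sum_x m\,uv+t\,\mathcal E(u,v).$$
Let $M$ be the positive definite matrix of $B$, and let $G=M^{-1}$.

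A *geometric run* takes $j\ge0$ steps with probability $t^j/(1+t)^{j+1}$. If $P$ is the transition matrix of the walk, then a run has transition matrix $(I+t(I-P))^{-1}$. Thus a run from $x$ ends at $y$ with probability $G(x,y)m(y)$.

## 3 Round Trips

---
**Algorithm 1** Round Trip

**Input:** A network with root $o$, mean length $t$

1. Make a geometric run from $o$. Let $y$ be its endpoint.
2. Make an independent geometric run from $y$.
3. If the second run visits $o$ at any time, including time zero, return $y$. Otherwise return $\bot$.

---

Let $p(A)$ be the probability of returning a vertex of $A$, and let $F$ be the probability of returning $\bot$.

**Theorem 3.1.** *For any two $\sigma$-close networks, any $t>0$ and any $A\subseteq W$,*
$$4+\ln\frac1{p'(A)}\le e^\sigma\Big(4+\ln\frac1{p(A)}\Big),\qquad F'\le e^{6\sigma}F.\tag{1}$$
*Hence, if neighboring datasets give $\sigma$-close networks, then for every $\delta\in(0,1)$ Algorithm 1 is $(\varepsilon,\delta)$-differentially private with*
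$$\varepsilon=(e^\sigma-1)\big(6+\ln(1/\delta)\big).$$

### 3.1 Proof of Theorem 3.1

The root has the same connected component in both networks, and we restrict to it. All entries of $G$ are then positive. Put
$$u=G\mathbf 1_o,\qquad h=u/u(o).$$
By memorylessness, $h(y)$ is the probability that a geometric run from $y$ visits $o$. Therefore
$$p(y)=\frac{m(y)u(y)^2}{u(o)}=u(o)\,m(y)h(y)^2.\tag{2}$$
For $\varphi:W\to[0,1]$, write $p(\varphi)=\sum_y\varphi(y)p(y)$. Since $B(u,u)=u(o)$, we have
$$F=\frac{t\,\mathcal E(u,u)}{u(o)}=u(o)\,t\,\mathcal E(h,h).\tag{3}$$

For nonzero $\varphi$, define
$$v=G(\varphi mu),\qquad a=v(o)=B(u,v)=\sum\varphi mu^2=u(o)p(\varphi).$$
By Cauchy–Schwarz, $B(v,v)=\sum\varphi muv\le\sqrt{a\,B(v,v)}$. Hence
$$B(v,v)=\sum\varphi muv\le a.\tag{4}$$

Let $|B|(u,v)$ denote the sum of the absolute values of the vertex and edge terms in $B(u,v)$. The key estimate says that these terms cannot cancel much.

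**Lemma 3.2.** $\;|B|(u,v)\le a\big(1+\tfrac12\ln(1/p(\varphi))\big).$

*Proof.* Put $\ell=\ln(v/u)$ and
$$I=t\sum_{\{x,y\}}c(x,y)\big(u(x)v(y)-u(y)v(x)\big)\big(\ell(y)-\ell(x)\big).$$
Every summand is nonnegative.

Consider an edge with $\nabla u\nabla v<0$. Orient it so that $s_1=u(y)/u(x)$ and $s_2=v(x)/v(y)$ are both below 1. With $s=\sqrt{s_1s_2}$,
$$(1-s_1)(1-s_2)\le(1-s)^2\le\tfrac14(1-s^2)\ln(1/s^2).$$
The last step is the inequality $\ln(1/s)\ge2(1-s)/(1+s)$. Multiplying by $t\,c(x,y)u(x)v(y)$ shows that this edge's term in $B(u,v)$ has magnitude at most one quarter of its term in $I$. All other terms in $B(u,v)$ are nonnegative, so
$$|B|(u,v)\le a+I/2.$$

Collecting the coefficient of each $\ell(y)$ gives
$$I=\sum_y\ell(y)\big(u(y)(Mv)(y)-v(y)(Mu)(y)\big)=\sum\varphi mu^2\ell-a\,\ell(o).$$
By Jensen's inequality and (4),
$$\sum\varphi mu^2\ell\le a\ln\frac{\sum\varphi muv}{a}\le0.$$
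Finally, $\ell(o)=\ln p(\varphi)$. Thus $I\le a\ln(1/p(\varphi))$. □

Now interpolate all masses and conductances geometrically between the two networks, over a unit interval. By Hölder's inequality, the intermediate objects are networks. A dot denotes the derivative along this path. We have $|\dot m|\le\sigma m$ and $|\dot B(\cdot,\cdot)|\le\sigma|B|(\cdot,\cdot)$. Since $\dot u=-G\dot Mu$,
$$\dot u(o)=-\dot B(u,u),\qquad |\dot u(o)|\le\sigma u(o),\qquad \sum\varphi mu\dot u=-\dot B(u,v).\tag{5}$$

The next lemma shows that when round trips rarely fail, the return probabilities barely depend on the network.

**Lemma 3.3.** *For every $\varphi:W\to[0,1]$,*
$$u(o)\Big|\sum\varphi m\cdot2h\dot h\Big|\le4\sigma F.\tag{6}$$
*Consequently, for fixed $\varphi$,*
$$|\dot p(\varphi)|\le2\sigma p(\varphi)+4\sigma F,\qquad|\dot F|\le6\sigma F.\tag{7}$$

*Proof.* Let $\bar v=v-p(\varphi)u$. Then $\bar v(o)=0$ and
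$$\bar v(y)=\sum_z\big(G(y,z)-h(y)G(o,z)\big)\varphi(z)m(z)u(z).$$
The bracket is nonnegative, because a run from $y$ may reach its endpoint by way of $o$. Hence $0\le\bar v\le\bar v_1$, where the subscript refers to $\varphi\equiv1$. By (4),
$$\sum mu\bar v\le\sum mu\bar v_1\le a_1-p(1)a_1=a_1F\le u(o)F.$$
Also $B(\bar v,\bar v)=\sum\varphi mu\bar v\le u(o)F$. Applying Cauchy–Schwarz and (3) to the edge terms, we obtain
$$|B|(u,\bar v)\le2u(o)F.$$
By (5), $\sum\varphi m\cdot2h\dot h=-2\dot B(u,\bar v)/u(o)^2$. This proves (6).

The first bound in (7) follows by differentiating (2). For the second, $\dot h(o)=0$ gives $B(h,\dot h)=0$, so
$$2t\,\mathcal E(h,\dot h)=-\sum m\cdot2h\dot h.$$
Now differentiate the last expression in (3). The changes in $u(o)$, $c$ and $h$ contribute at most $\sigma F$, $\sigma F$ and $4\sigma F$, respectively. □

*Proof of Theorem 3.1.* By (5) and Lemma 3.2,
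$$|\dot a|\le\sigma a+2\sigma|B|(u,v)\le\sigma a\big(3+\ln(1/p(\varphi))\big).$$
Since $p(\varphi)=a/u(o)$, the positive quantity $4+\ln(1/p(\varphi))$ has logarithmic derivative at most $\sigma$ in absolute value. Integrating this bound and (7) proves (1). Sets that miss the root's component have probability zero in both networks.

Rearranging (1) shows that
$$p(A)\ge\delta\quad\Longrightarrow\quad p(A)\le\exp\big((e^\sigma-1)(4+\ln(1/\delta))\big)\,p'(A).\tag{8}$$
So $p(A)\le e^\varepsilon p'(A)+\delta$ for every $A$. The outcome $\bot$ satisfies $F\le e^{6\sigma}F'\le e^\varepsilon F'$. □

## 4 Private Annealing

Theorem 3.1 is useful only if round trips succeed, and a chain on an exponentially large space almost never revisits a given state. We therefore stack copies of $\Omega$ at increasing rates, and collapse the data-independent copy at rate zero into the root. The levels must have comparable masses, which requires estimates of their partition functions. We keep these estimates secret, and show that they have low sensitivity as long as round trips keep succeeding.

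Fix $\varepsilon\in(0,1]$, $\delta,\alpha\in(0,1)$ and a positive integer $\tau$. Set
$$L=\lceil\varepsilon R/\lambda\rceil,\qquad b=\frac{\varepsilon}{100\,\nu\lambda},\qquad
\nu=\begin{cases}1&\text{in mode A},\\ \ln(200L/\delta)&\text{in mode B}.\end{cases}$$
For $0\le i\le L$, let $\rho_i,\pi_i,K_i$ denote the weights, distribution and moves at rate $ib/L$. In particular, $\pi_0=\mu$.

Call $D$ *$(\tau,\chi)$-annealable* if
$$\|\pi_{i-1}K_i^\tau-\pi_i\|_{\mathrm{TV}}\le\chi\qquad\text{for }i=1,\dots,L.$$
This says that each stage of ordinary, non-private annealing works in $\tau$ steps. It does not require mixing from a worst-case start.

**Theorem 4.1.** *Let $q_D:\Omega\to[0,R]$ have sensitivity $\lambda$, and let the moves be admissible. Put $d=1/\delta$ in mode A and $d=\ln(e/\delta)$ in mode B. Then Algorithm 2 has the following properties.*

1. *It is $(\varepsilon,\delta)$-differentially private.*
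2. *On every dataset, its expected number of moves, score evaluations and samples from $\mu$ is $\tau^2\operatorname{poly}(L,1/\varepsilon,1/\alpha,d)$.*
3. *If $D$ is $(\tau,\chi)$-annealable, its output is within total variation distance $\alpha+\delta$ of $\pi_{D,b}$. Here $\chi=1/\operatorname{poly}(L,1/\alpha,d)$ is given in (9), and does not depend on $\tau$.*

We use the following parameters, without attempting to optimize them:
$$\begin{gathered}
\theta=b\lambda,\qquad\delta_0=\frac{\delta}{10},\qquad\gamma=\frac1{20L},\qquad\Gamma=e\,\delta_0^{-2/\nu},\\
\zeta=\frac{\min(\alpha,\delta_0)}{100}\ \text{ in mode A},\qquad\zeta=\frac\alpha{100}\ \text{ in mode B},\\
\eta=\frac{\zeta\gamma}{4\Gamma^2},\qquad\xi=\theta\eta,\qquad\chi=\frac\eta{16L^2},\\
t=\frac{1296L^4\tau^2}\eta,\qquad N=\Big\lceil\frac{\ln(6L/\delta_0)}{\xi^2}\Big\rceil.
\end{gathered}\tag{9}$$
Note that $\theta,\zeta\le1/100$, and that $\Gamma\le e^3$ in mode B. Also $1\le\rho_i/\rho_{i-1}\le2$, so $\pi_i$ and $\pi_{i-1}$ are pointwise within a factor 2.

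**The networks.** Given $z_1,\dots,z_j>0$, the network $\mathcal N_j$ has a root $o$ of mass 1. It also has vertices $(x,i)$, for $x\in\Omega$ and $1\le i\le j$, of mass $m(x,i)=\rho_i(x)/z_i$. Its conductances are
$$\begin{aligned}
c\big((x,i),(y,i)\big)&=\tfrac13m(x,i)K_i(x,y),\\
c\big((x,i-1),(x,i)\big)&=\tfrac13\min\{m(x,i-1),m(x,i)\}\qquad(i\ge2),\\
c\big(o,(x,1)\big)&=\tfrac13\min\{\mu(x),m(x,1)\}.
\end{aligned}$$
With probability $1/3$ each, the walk applies $K_i$, attempts a Metropolis move up, or attempts one down. To attempt a move up from the root, it first draws $x\sim\mu$. Thus each step needs $O(1)$ oracle calls.

Let $\varphi_j(x,j)=\frac12e^{bq_D(x)/L}\in[\frac12,1]$, and let $\varphi_j$ vanish on all other outcomes.

---
**Algorithm 2** Private Annealing

**Input:** Score $q_D$, admissible moves, parameters (9)

1. Set $z_1=1$.
2. For $j=1,\dots,L$:
   - Run Algorithm 1 on $\mathcal N_j$ independently $N$ times.
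   - Form the empirical estimates $\hat p_0,\hat p_1,\hat F$ of $p_0=p(o)$, $p_1=p(\varphi_j)$ and $F$.
   - Set $r_j=\max\{1,\ \hat F/\eta,\ \gamma/\hat p_0,\ \gamma/\hat p_1\}$. If $r_j>\Gamma$, return $\bot$.
   - If $j<L$, set $z_{j+1}=2z_j\hat p_1/\hat p_0$.
3. Let $r=\max_jr_j$ and $\psi=1/(1+\delta_0r^\nu)$. With probability $1-\psi$, return $\bot$.
4. Run Algorithm 1 on $\mathcal N_L$ up to $N$ more times. At the first outcome of the form $(x,L)$, return $x$. If there is none, return $\bot$.

---

The algorithm makes at most $(L+1)N$ round trips, each of expected length $2t$. This proves part 2 of the theorem.

Call an execution of Step 2 *accurate* if all its estimates have additive error at most $\xi$. By Hoeffding's inequality and a union bound, this happens with probability at least $1-\delta_0$. For an aborted execution we set $r=\infty$ and $\psi=0$. By (2), the update for $z_{j+1}$ estimates
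$$Y_j=\frac{2z_jp_1}{p_0}=\sum_x\rho_{j+1}(x)\,h(x,j)^2.\tag{10}$$
This is the next partition function, with each state discounted according to its chance of returning to the root.

### 4.1 Privacy analysis of Theorem 4.1

Each $z_{j+1}$ depends on all the earlier weights, so its sensitivity could grow exponentially with $j$. Lemma 3.3 rules this out.

**Lemma 4.2.** *Fix any accurate executions of Step 2 on neighbors $D$ and $D'$, and suppose $r\le\Gamma/e$. Then neither aborts, $|\ln r-\ln r'|\le32\theta$, and their final networks are $5\theta$-close. Moreover, $F\le2\zeta p_1$ along the whole interpolation between the final networks.*

*Proof.* We show by induction that both executions reach stage $j$, with $|\ln z_i-\ln z_i'|\le2\theta$ for all $i\le j$. This is immediate for $j=1$.

At stage $j$, admissibility makes the networks $\sigma$-close with $\sigma=5\theta$. Interpolate them geometrically, and interpolate the score linearly in the definitions of $\varphi_j$ and $Y_j$.

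At the endpoint belonging to $D$, accuracy and $r_j\le\Gamma$ give
$$p_0,p_1\ge\frac\gamma{2\Gamma},\qquad F\le2\Gamma\eta,\qquad\text{and so}\qquad F/p_1\le\zeta.\tag{11}$$
As long as $F/p_1\le2\zeta$, equations (5) and (7) give
$$|\dot p_0|\le5\theta p_0,\qquad|\dot p_1|\le(\theta+10\theta+40\theta\zeta)p_1\le12\theta p_1,\qquad|\dot F|\le30\theta F.\tag{12}$$
The extra $\theta$ in the middle bound accounts for the change in $\varphi_j$. Since $e^{42\theta}<2$, continuity shows that $F/p_1\le2\zeta$ along the whole path. Hence (12) holds throughout.

In particular, $p_0,p_1\ge\gamma/(4\Gamma)$ at both endpoints. Each estimate of $p_0$ or $p_1$ is therefore correct within a factor $e^{\theta/50}$. In addition,
$$\hat F'/\eta\le e^{30\theta}(\hat F/\eta+\theta)+\theta\le e^{32\theta}\max\{1,\hat F/\eta\},$$
and the same holds with the executions exchanged. Thus $|\ln r_j-\ln r_j'|\le32\theta<1$, and the execution on $D'$ does not abort.

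Finally, for $j<L$, differentiating (10) and applying (6) gives
$$|\dot Y_j|/Y_j\le\theta+4\sigma F/p_1\le1.4\theta.$$
Adding the four estimation errors yields
$$|\ln z_{j+1}-\ln z_{j+1}'|\le1.4\theta+4\theta/50\le2\theta.\qquad\square$$

*Proof of part 1.* Define an idealized algorithm by conditioning Step 2 on accuracy and removing the cap in Step 4. Let
$$T=p(\Omega\times\{L\})\ge p_1.$$
After an accurate execution that does not abort, $T\ge\gamma/(2\Gamma)\ge\xi^2$, so the cap matters with probability at most $\delta_0$. The real and idealized outputs are therefore within total variation distance $2\delta_0$.

It suffices to show that the idealized algorithm is $(\varepsilon,\delta_0)$-private, since $\delta_0+2\delta_0(1+e^\varepsilon)\le\delta$. We prove the privacy inequality for every pair of accurate executions on $D$ and $D'$. Averaging over the pair then finishes the proof.

If both $r$ and $r'$ exceed $\Gamma/e$, then $\psi,\psi'\le\delta_0$, and the outputs are within total variation distance $\delta_0$.

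Otherwise Lemma 4.2 applies, possibly with the datasets exchanged. Both $\psi$ and $1-\psi$ then change by a factor of at most $e^{32\theta\nu}=e^{0.32\varepsilon}$. Step 4 samples from $Q(A)=p(A)/T$, where $A\subseteq\Omega\times\{L\}$. Along the interpolation, $F\le2\zeta T$, so (7) gives $|\dot T|\le11\theta T$. It remains to show that
$$Q(A)\le e^{\varepsilon/2}Q'(A)+\delta_0.\tag{13}$$

*Mode A.* Write $T$ for its value at $D$. Along the path, (7) gives
$$|\dot p(A)|\le10\theta\,p(A)+40\theta\zeta e^{11\theta}T.$$
Integrating and dividing by $T$ yields
$$Q(A)\le e^{21\theta}Q'(A)+40\theta e^{21\theta}\zeta\le e^{0.21\varepsilon}Q'(A)+\delta_0.$$

*Mode B.* Let $\delta_1=\delta_0\gamma/(2\Gamma)$. If $p(A)<\delta_1$, then $Q(A)\le\delta_0$. Otherwise apply (8) with $\delta_1$. We have $e^{5\theta}-1\le6\theta$ and
$$4+\ln(1/\delta_1)\le8+\nu\le3\nu.$$
Hence $Q(A)\le e^{18\theta\nu+11\theta}Q'(A)\le e^{0.29\varepsilon}Q'(A)$.

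This proves (13) in both modes. □

### 4.2 Utility analysis of Theorem 4.1

Let $Z_i=\sum_x\rho_i(x)$. We first show that if annealing can reach the Gibbs distributions, then the walk can return from them.

**Lemma 4.3.** *Suppose $D$ is $(\tau,\chi)$-annealable, and $z_i/Z_i\in[\frac12,2]$ for all $i\le j$. Then in $\mathcal N_j$,*
$$F\le\eta/2,\qquad p_0\ge\frac1{3L},\qquad\mathbb E_{x\sim\pi_j}\big[1-h(x,j)^2\big]\le2\eta.$$

*Proof.* Put $w=1-h$, $X=\sum mw$ and $\mathcal E=\mathcal E(h,h)$. Since $w(o)=0$, we have $B(h,w)=0$. That is,
$$t\,\mathcal E=\sum mh(1-h)\le X.\tag{14}$$

Write $w_i=w(\cdot,i)$, and set $w_0=0$. The masses at level $i$ lie between $\pi_i/2$ and $2\pi_i$. The conductance joining $(x,i)$ to the level below is at least $\pi_{i-1}(x)/12$. Thus
$$\mathbb E_{\pi_{i-1}}|w_i-w_{i-1}|\le\sqrt{12\mathcal E}.$$

Now run $K_i$ from $\pi_{i-1}$. Its distribution remains at most $2\pi_i$ pointwise. The conductances within level $i$ are at least $\pi_i(x)K_i(x,y)/6$. So in each step, the expected squared change in $w_i$ is at most $24\mathcal E$. Since $0\le w_i\le1$, annealability gives
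$$\mathbb E_{\pi_i}w_i\le\mathbb E_{\pi_{i-1}}w_{i-1}+\sqrt{12\mathcal E}+\tau\sqrt{24\mathcal E}+\chi.$$
It follows that $\mathbb E_{\pi_i}w_i\le L(\chi+9\tau\sqrt{\mathcal E})$. Summing over the levels and using (14),
$$X\le2L^2\chi+18L^2\tau\sqrt{X/t}\le2L^2\chi+\frac X2+\frac{162L^4\tau^2}t.$$
By (9), $X\le\eta/2$.

Since $u(o)=p_0\le1$, equations (3) and (14) give $F\le X$. Since $\sum mu=1$ and the total mass is at most $3L$, we have $p_0=1/\sum mh\ge1/(3L)$. Finally,
$$\mathbb E_{\pi_j}[1-h^2]\le2\,\mathbb E_{\pi_j}w_j\le4X.\qquad\square$$

*Proof of part 3.* Fix an accurate execution. We show by induction that $z_j/Z_j\in[\frac12,2]$ and $r_j=1$ for all $j$. Initially $z_1=1$ and $Z_1\in[1,2]$.

At stage $j$, Lemma 4.3 and (2) give
$$p_1\ge\frac{1-2\eta}{12L}\ge\frac1{13L}.$$
Thus $\hat p_0,\hat p_1\ge\gamma$ and $\hat F\le\eta$, so $r_j=1$. For $j<L$, equation (10) and $\pi_{j+1}\le2\pi_j$ give $Y_j/Z_{j+1}\in[1-4\eta,1]$. The estimate $z_{j+1}$ is within a factor $e^{\theta/25}$ of $Y_j$, which completes the induction.

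Step 3 now returns $\bot$ with probability at most $\delta_0$, and so does Step 4. On success, the output has distribution
$$Q(x)\propto\pi_L(x)h(x,L)^2.$$
The normalizing constant is at most 1, so $Q\ge\pi_Lh^2$. Hence $\|Q-\pi_L\|_{\mathrm{TV}}\le2\eta$. Including the chance of an inaccurate execution, the total error is at most $3\delta_0+2\eta\le\delta+\alpha$. □

## 5 Submodular Maximization

Let $\mathcal C$ be the bases of a public matroid of rank $k\ge1$ on $V$, given by an independence oracle. A cardinality constraint corresponds to the uniform matroid. Put $\mathrm{OPT}=\max_{S\in\mathcal C}f_D(S)$. For monotone $f_D$, this is also the optimum over independent sets.

A *swap* at rate $\beta$ deletes a uniformly random element of the current base. It then chooses a base $S'$ containing the remaining elements, with probability proportional to $e^{\beta f_D(S')}$. This is the selection step of private greedy. Swaps are heat-bath moves, so they are admissible, and each uses at most $|V|$ evaluations of $f_D$.

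We take $\mu$ to be uniform on $\mathcal C$ and use mode A. Only feasible sets are evaluated, so we need a sensitivity bound only on $\mathcal C$, as in Definition 2.3 of Mitrovic et al. (2017).

**Theorem 5.1.** *Let $f_D:\mathcal C\to[0,R]$ have sensitivity $\lambda$. For $\varepsilon\in(0,1]$, $\delta,\alpha\in(0,1)$ and any positive integer $\tau$, there is an $(\varepsilon,\delta)$-differentially private algorithm with expected running time*
$$\operatorname{poly}(|V|,\tau,R/\lambda,1/\varepsilon,1/\delta,1/\alpha).$$
*If $D$ is $(\tau,\chi)$-annealable under swaps, with $\chi$ from (9) at privacy parameters $(\varepsilon,\delta/2)$, then with probability at least $1-2\alpha-\delta$ it returns a base $S$ with*
$$f_D(S)\ge\mathrm{OPT}-\frac{100\lambda}\varepsilon\Big(k\ln\frac{e|V|}k+\ln\frac1\alpha\Big).$$

*Proof.* Apply Theorem 4.1 with $\delta/2$. Then use the utility bound of the exponential mechanism and $|\mathcal C|\le(e|V|/k)^k$.

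For a cardinality constraint, we can sample $\mu$ exactly. For a general matroid, Anari et al. (2019) sample it to total variation error $\kappa$ in time $\operatorname{poly}(|V|,\log(1/\kappa))$. Choose $\kappa$ so that its product with our bound on the expected number of samples is at most $\delta/8$. By coupling, this changes the output distribution by at most $\delta/8$. It adds at most $(1+e)\delta/8<\delta/2$ to the privacy parameter. □

Here is one structural condition that implies annealability. A function $g:\mathcal C\to\mathbb R$ is a *valuated matroid* if, for all $S,T\in\mathcal C$ and $x\in S\setminus T$, there is $y\in T\setminus S$ such that both exchanged sets are bases and
$$g(S)+g(T)\le g(S-x+y)+g(T+x-y).$$
Examples include additive functions on any matroid, and gross-substitutes functions on the sets of size $k$ (Murota, 2003).

**Corollary 5.2.** *Suppose that, on the input dataset, $\|f_D-g\|_\infty\le25\lambda\ln|V|/\varepsilon$ for some valuated matroid $g$ on $\mathcal C$. Then the guarantee of Theorem 5.1 holds with $\tau=\lceil k|V|\ln(1/\chi)\rceil$. The algorithm need not know $g$, and its privacy does not depend on the existence of $g$.*

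*Proof.* For $\beta\ge0$, the polynomial $\sum_Se^{\beta g(S)}\prod_{i\in S}x_i$ is Lorentzian, and hence strongly log-concave (Brändén & Huh, 2020). The swap chain for a distribution with a strongly log-concave generating polynomial of degree $k$ has spectral gap at least $1/k$ (Anari et al., 2019).

Let $\Delta=\|f_D-g\|_\infty$ and $\beta\le b$. Replacing $g$ by $f_D$ changes unnormalized weights by a factor of at most $e^{b\Delta}$, and flows by a factor of at most $e^{3b\Delta}$. By the variational formula, the gap remains at least
$$e^{-4b\Delta}/k\ge1/(k|V|).$$
The swap kernel is a down step followed by its adjoint, so it is positive semidefinite. Since $\|\pi_{i-1}/\pi_i-1\|_{L^2(\pi_i)}\le1$, the distance after $\tau$ steps is at most $e^{-\tau/(k|V|)}\le\chi$. □

For monotone submodular objectives, one can also run the greedy algorithm of Mitrovic et al. and choose privately between the two answers. This divides the privacy budget by a constant. It retains the greedy guarantee on every dataset, and attains the guarantee of Theorem 5.1, up to constants, whenever annealing works.

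## 6 Conclusion

A reversible sampler need not reach equilibrium to be private. It is enough to release only those states from which it returns to its start. This gives an implementation of the exponential mechanism in which convergence matters only for accuracy, and only on the dataset actually being analyzed.

The polynomial overhead of our algorithm is large, and we make no claim of practical speed. We leave open whether a constant loss in rate is compatible with time polynomial in $\log(1/\delta)$, or with pure differential privacy.
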